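# Feature Learning Destabilizes Recursive Value Estimation in Overparameterized Diagonal Networks with Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

With fixed linear features, enough overparameterization can make temporal difference (TD) learning and fitted value iteration (FVI) converge on a stored batch. We prove that learning the features can remove this benefit, even on-policy. We study diagonal linear networks trained on a large number $n$ of independent Gaussian transitions with noisy rewards. First, if FVI fits a locally minimum-norm interpolating network of any depth at least two, it fails to converge with probability at least $1-e^{-cn^2}$. This holds for every positive discount factor, every nonsingular feature covariance, every width between $n$ and $e^{cn}$, and every choice of local minima. Second, for isotropic autoregressive dynamics and width proportional to $n$, each of the first $cn$ iterates of undamped FVI lies at a constant distance from the span of all earlier ones, with high probability. Third, for the same dynamics and widths, we analyze full-batch TD with weight decay on a two-layer network. With high probability, a linearly stable equilibrium uses at most $(\kappa_*+o(1))n$ features, for an explicit $\kappa_*<1$. If the weight decay is below a fixed threshold, no linearly stable equilibrium exists. The proofs rest on two bounds showing that certain Gaussian matrices are stable only with superexponentially small probability.

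## 1 Introduction

Deep reinforcement learning (RL) estimates values by repeatedly fitting a large network to targets computed from its own predictions. Whether a larger network makes this recursion more stable is a basic question, and theory and experiment suggest different answers.

The theory concerns fixed features. Xiao et al. (2022) showed that overparameterized linear TD and FVI are governed by a *core matrix*, which expresses next-state features in terms of the training features. When its norm is small, the iterations converge to a minimum-norm solution of the Bellman constraints. Adding independent features is one way to make the norm small. The same authors report, however, that in their experience deep value estimation eventually diverges on problems of realistic size. Extra capacity does not appear to help (van Hasselt et al., 2018), and instability is accompanied by a loss of feature rank (Kumar et al., 2021).

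We prove that feature learning alone can produce this discrepancy. Our model is the diagonal linear network, a standard solvable model of feature learning (Woodworth et al., 2020). It represents exactly the same functions as the linear model, so the comparison isolates the parameterization. The data may be on-policy, the true value function may be representable, and the function class may be closed under the Bellman operator.

The mechanism is the following. A network that minimizes its weight norm keeps at most $n$ features to fit $n$ targets, however many it is offered. It therefore operates at the interpolation threshold, where predictions are most sensitive to targets. Bootstrapping feeds that sensitivity back into the targets. For one fixed set of $n$ features, instability is unsurprising. The difficulty is that the network selects its features from exponentially many sets, using the same data, and one stable set might be enough for convergence. We show that there is none.

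For independent Gaussian transitions with noisy rewards, we establish three results.

- **FVI does not converge** at any depth $L\ge2$, any positive discount, or any width up to $e^{cn}$, once $n$ is large (Theorem 1). Averaging the targets at a fixed rate does not help.
- **The oscillation is macroscopic** over a number of undamped iterations proportional to $n$, for isotropic autoregressive dynamics and proportional width (Theorem 2).
- **TD can be stable only at low rank**, for the same dynamics and widths with two layers. With small weight decay it has no stable equilibrium (Theorem 3).

On the autoregressive problem, convergence is restored by freezing the features of a sufficiently wide model, by replacing the batch with its expectation, or by using residual minimization (Proposition 1).

## 2 Related work

The closest work is the linear analysis of Xiao et al. (2022), which Che et al. (2024) extend to target networks. Thomas (2022) and Brellmann et al. (2024) study double descent for value estimation with random features. All four analyses keep the features fixed.

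Classical divergence results construct small problems, either off-policy (Baird, 1995) or with an approximator that exaggerates differences between targets (Gordon, 1995). Tsitsiklis and Van Roy (1997) give an on-policy example with a specially designed nonlinear approximator. Yue et al. (2023) relate divergence in offline Q-learning to an eigenvalue computed from the tangent kernel. Positive results for nonlinear TD use nearly fixed features (Cai et al., 2019), or expected updates with reversibility or conditioning assumptions (Ollivier, 2018; Brandfonbrener and Bruna, 2020). Li et al. (2026) analyze feature learning by TD with a fresh batch at each step. Our results concern typical stored data and a standard architecture, and they cover all fixed points simultaneously. We know of no earlier result of this kind for value estimation with learned features.

Weight decay on a two-layer diagonal network induces an $\ell_1$ penalty (Hoff, 2017). The candidates for stable equilibria are therefore the LASSO-TD fixed points of Kolter and Ng (2009). Ghavamzadeh et al. (2011) analyze these on a single trajectory, where the next states are themselves training inputs and the empirical operator is a contraction. We consider independent transitions, for which the next states lie outside the training inputs.

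Ben Arous et al. (2021) identified a regime of *absolute instability* for isotropic Gaussian vector fields, in which all equilibria are unstable. They use large deviations for an ensemble with a known eigenvalue density. Our matrices have deterministic deformations for which no such formula is available. We draw on Gaussian conditioning (Bolthausen, 2014), second moments of characteristic polynomials (Bordenave et al., 2022), regularization of determinants by noise (Śniady, 2002), and the distance and compressibility arguments of Rudelson and Vershynin (2008).

## 3 Preliminaries

**Notation** We write $|x|$ for the Euclidean norm and $\odot$ for the entrywise product. For a matrix $A$, we write $\|A\|$, $\|A\|_F$ and $\rho(A)$ for its spectral norm, Frobenius norm and spectral radius. Its singular values are $s_1(A)\ge s_2(A)\ge\cdots$, and $A_S$ consists of the columns indexed by $S$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

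**Markov reward processes** We identify a state with its feature vector $x\in\mathbb R^d$. The discount factor is $\gamma\in(0,1)$. The observed reward is $r(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. We use two data models.

*Model G (general).* States are drawn from $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. The next state is an arbitrary measurable function of $x$ plus independent $\mathcal N(0,\Sigma')$ noise, where $\Sigma'\succeq b^2\Sigma$ and $b>0$. The function $r$ is measurable and otherwise arbitrary.

*Model A (autoregressive).* This is the special case
$$x\sim\mathcal N(0,I),\qquad x'=ax+bz,\qquad r(x)=x^\top\theta_r,$$
where $z\sim\mathcal N(0,I)$, $|a|<1$, $b=\sqrt{1-a^2}$ and $|\theta_r|\le1$. The chain is reversible and the data are on-policy. Linear functions are closed under the Bellman operator, and the value function is $x^\top\theta_r/(1-\gamma a)$.

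**Diagonal networks** A network of depth $L$ and width $d$ predicts $x^\top\theta$, where $\theta=w_1\odot\cdots\odot w_L$. The first $L-1$ layers learn a gain for each feature, and the last layer is a linear readout. Depth one is the linear model.

### 3.1 Batch Value Estimation

The batch consists of $n<d$ independent transitions. The states and next states form the rows of $M,N\in\mathbb R^{n\times d}$, and the rewards form $R\in\mathbb R^n$. In Model A,
$$N=aM+bZ,\qquad R=M\theta_r+\sigma\xi,$$
where $M,Z,\xi$ are independent and standard Gaussian. The vector of TD errors is $\delta=R+\gamma N\theta-M\theta$.

**Fitted Value Iteration (FVI)** Starting from $\theta_0=0$ and $y_0=R$, FVI alternates between fitting the targets and updating them:
$$M\theta_{t+1}=y_t,\qquad y_{t+1}=(1-\alpha)y_t+\alpha(R+\gamma N\theta_{t+1}).\tag{1}$$
Ordinary FVI has $\alpha=1$, and $\alpha\in(0,1)$ averages the targets. The fit is a local minimizer of $\sum_l|w_l|^2$ subject to the interpolation constraint. For $L=1$ it is $M^\dagger y_t$, and the iteration is governed by the core matrix $W=NM^\dagger$.

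**Temporal Difference (TD) Learning** For two layers, full-batch TD(0) with weight decay $\beta>0$ follows the vector field
$$\dot w_1=w_2\odot\frac{M^\top\delta}{\sqrt n}-\beta w_1,\qquad \dot w_2=w_1\odot\frac{M^\top\delta}{\sqrt n}-\beta w_2.\tag{2}$$
The algorithm takes Euler steps of size $\eta$. The scaling makes constant $\beta$ correspond to the noise level of the entries of $M^\top R/\sqrt n$. An equilibrium is *linearly stable* if its Jacobian has no eigenvalue with positive real part. The linear counterpart of (2) is $\dot\theta=M^\top\delta/\sqrt n-\beta\theta$.

**Residual Minimization (RM)** RM is gradient flow on $|\delta|^2/(2\sqrt n)+\frac\beta2\sum_l|w_l|^2$.

## 4 Overparameterized Value Estimation with Learned Features

We begin by recording that Model A is an easy problem for several closely related methods.

**Proposition 1.** *Consider Model A with $\beta>0$.*

1. *Let $d=\lceil\psi n\rceil$ with $\sqrt\psi>1+2/(1-\gamma)$. With probability at least $1-e^{-cn}$ for large $n$, linear FVI and the linear TD flow converge.*
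2. *The flow (2) converges from every initialization if $M^\top\delta$ is replaced by its expectation.*
3. *RM converges from every initialization, at every depth and on every batch.*

**Fitted Value Iteration with Learned Features** Adding a layer changes which interpolant is selected. The following sparsity property is standard, and we include a proof that covers local minima.

**Proposition 2.** *In Model G, almost surely, the following holds for every $L\ge2$ and every $y$. At each local minimizer of $\sum_l|w_l|^2$ subject to $M\theta=y$, the vector $\theta$ has at most $n$ nonzero entries.*

Call a sequence $(\theta_t)$ a *sparse FVI trajectory* if it satisfies (1) and every $\theta_t$ has at most $n$ nonzero entries. This includes FVI with every diagonal network of depth at least two. If the features in an $n$-element set $S$ are selected, the core matrix becomes
$$W_S=N_SM_S^{-1}.$$

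**Theorem 1.** *Consider Model G with $\alpha\in(0,1]$. There are $c>0$ and $n_0$, depending only on $\alpha\gamma b$, such that the following holds whenever $n\ge n_0$ and $n<d\le e^{cn}$. With probability at least $1-e^{-cn^2}$:*

1. *$\rho\big((1-\alpha)I+\alpha\gamma W_S\big)>1$ for every $n$-element set $S$;*
2. *no sparse FVI trajectory converges.*

The second statement covers every sequence of selected supports, including one chosen with full knowledge of the batch. Solutions are plentiful: almost surely, each $S$ supports an exact solution of the empirical Bellman equations. None of them is reached.

Nonconvergence could in principle mean negligible fluctuations. The next result excludes this over a long initial period. In Model A, Euclidean distance between weight vectors equals root mean squared distance between value functions.

**Theorem 2.** *Consider Model A with $\alpha=1$ and $d=\lceil\psi n\rceil$, for a fixed $\psi>1$. Suppose a sparse FVI trajectory selects $\theta_{t+1}$ using only $M$, $y_0,\dots,y_t$ and independent randomness. There is $c=c(\gamma,a,\sigma,\psi)>0$ such that, for large $n$, with probability at least $1-e^{-cn}$,*
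$$\operatorname{dist}\big(\theta_t,\ \operatorname{span}(\theta_r,\theta_1,\dots,\theta_{t-1})\big)\ge c\qquad\text{for all }1\le t\le cn .$$

The selection rule may be warm-started. During this period the iterates neither settle nor approximately repeat.

**TD Learning with Learned Features** TD does not solve a regression problem at each step, and its stability depends on the learned gains as well as on the support. Define
$$\kappa_*=\frac{(1-\gamma a)^2}{1-2\gamma a+\gamma^2}<1 .$$

**Theorem 3.** *Consider Model A with $d=\lceil\psi n\rceil$, for a fixed $\psi>1$. Each statement below holds with probability at least $1-e^{-cn}$ for large $n$, where $c>0$ depends on the fixed parameters.*

1. *Fix $\beta>0$ and $\kappa>\kappa_*$. At every linearly stable equilibrium of (2), $\theta$ has fewer than $\kappa n$ nonzero entries.*
2. *There is $\beta_0=\beta_0(\gamma,a,\sigma,\psi)>0$ such that, for each fixed $\beta\in(0,\beta_0)$, the system (2) has no linearly stable equilibrium. Moreover, for all but finitely many step sizes $\eta>0$, the initializations from which the TD weights converge form a set of Lebesgue measure zero.*

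The bound $\kappa_*$ does not depend on the width. Proposition 1 and Theorem 3 apply to the same batch. For large $\psi$ and small $\beta$, linear TD converges while two-layer TD has no stable equilibrium.

### 4.1 A Common Source of Instability

Theorems 1 and 3 must exclude exponentially many candidate supports. This calls for bounds on the probability of stability that decay faster than exponentially in $n$.

For FVI, a square Gaussian matrix has many small singular values, so $M_S^{-1}$ amplifies transition noise on a large subspace. Stability would keep the traces of all powers of the iteration matrix below $n$. Lemma 1 shows that the fluctuations of these traces grow exponentially with the power, and that keeping them all small has probability $e^{-cn^2}$.

For TD, stability would make a certain log-determinant harmonic in the right half-plane. Lemma 2 shows that this function is negligible far from the origin but large near it, except with superexponentially small probability. A harmonic function cannot behave in this way. The threshold $\kappa_*$ solves
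$$\gamma^2b^2\,\frac{\kappa}{1-\kappa}=(1-\gamma a)^2 .$$
Here $\kappa/(1-\kappa)$ is the factor by which least squares on $\kappa n$ features amplifies noise variance.

## 5 Implications for Regularization

**Rank and stability** In this model, low feature rank is a requirement for a stable TD equilibrium. When the chain mixes on the time scale of the discount, so that $a=\gamma$, we have $\kappa_*=1-\gamma^2\le2(1-\gamma)$. A stable network can then use at most about $2n$ features divided by the effective horizon. Such a network also leaves a constant mean squared TD error on the batch, as shown in Appendix A.6.

**Controlling the representation** Xiao et al. (2022) propose a penalty that keeps the learned feature covariance close to a multiple of the identity. Our results support this aim. Holding all gains equal gives convergence at sufficient width, by Proposition 1. If the gains are free and the weight decay is small, neither a larger width ratio nor a smaller step size gives convergence for large $n$. We do not analyze penalties of intermediate strength.

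## 6 Conclusion

We have shown that one trainable layer of feature gains can turn convergent on-policy value estimation into a recursion with no stable fixed point. This happens on typical Gaussian data and at every positive discount factor. The results concern diagonal networks and independent stored transitions. They establish nonconvergence, and do not assert that the weights grow without bound. For TD we treat two layers and isotropic data, and we do not prove that the bound $\kappa_*$ is attained. It remains open whether fully connected networks obey a similar width-independent limit.

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

G. Ben Arous, Y. V. Fyodorov, and B. A. Khoruzhenko. Counting equilibria of large complex systems by instability index. *PNAS*, 2021.

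E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

C. Bordenave, D. Chafaï, and D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields*, 2022.

D. Brandfonbrener and J. Bruna. Geometric insights into the convergence of nonlinear TD learning. *ICLR*, 2020.

D. Brellmann, E. Berthier, D. Filliat, and G. Frehse. On double descent in reinforcement learning with LSTD and random features. *ICLR*, 2024.

Q. Cai, Z. Yang, J. D. Lee, and Z. Wang. Neural temporal-difference learning converges to global optima. *NeurIPS*, 2019.

F. Che, C. Xiao, J. Mei, B. Dai, R. Gummadi, O. A. Ramirez, C. K. Harris, A. R. Mahmood, and D. Schuurmans. Target networks and over-parameterization stabilize off-policy bootstrapping with function approximation. *ICML*, 2024.

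K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

M. Ghavamzadeh, A. Lazaric, R. Munos, and M. Hoffman. Finite-sample analysis of Lasso-TD. *ICML*, 2011.

G. J. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.

A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.*, 2000.

P. D. Hoff. Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Comput. Statist. Data Anal.*, 2017.

J. Z. Kolter and A. Y. Ng. Regularization and feature selection in least-squares temporal difference learning. *ICML*, 2009.

A. Kumar, R. Agarwal, D. Ghosh, and S. Levine. Implicit under-parameterization inhibits data-efficient deep reinforcement learning. *ICLR*, 2021.

J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.

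S. Li, D. Zhang, D. Zou, and W. Zhang. On the feature evolution of temporal difference learning. arXiv:2611.04158, 2026.

S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.

Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869, 2018.

M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.

M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

P. Śniady. Random regularization of Brown spectral measure. *J. Funct. Anal.*, 2002.

V. Thomas. On the role of overparameterization in off-policy temporal difference learning with linear function approximation. *NeurIPS*, 2022.

J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 1997.

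H. van Hasselt, Y. Doron, F. Strub, M. Hessel, N. Sonnerat, and J. Modayil. Deep reinforcement learning and the deadly triad. arXiv:1812.02648, 2018.

B. Woodworth, S. Gunasekar, J. D. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, and N. Srebro. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

C. Xiao, B. Dai, J. Mei, O. A. Ramirez, R. Gummadi, C. Harris, and D. Schuurmans. Understanding and leveraging overparameterization in recursive value estimation. *ICLR*, 2022.

Y. Yue, R. Lu, B. Kang, S. Song, and G. Huang. Understanding, predicting and better resolving Q-value divergence in offline-RL. *NeurIPS*, 2023.

# Appendix

## A Proofs

### A.1 Standard Facts

Throughout, $n$ is large and the constants $c,C$ may change between occurrences. We write $\chi_\nu$ for the norm of a standard Gaussian vector in $\mathbb R^\nu$.

**(F1)** If $g$ is standard Gaussian, $x$ is fixed, and $A$ has $\nu$ singular values that are at least $t$, then $|x+Ag|$ stochastically dominates $t\chi_\nu$ (Anderson, 1955).

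**(F2)** For $p<\nu$, we have $\mathbb E\chi_\nu^{-p}=2^{-p/2}\Gamma(\frac{\nu-p}2)/\Gamma(\frac\nu2)$. This is at most $(\nu-p)^{-p/2}$ for even $p$, and at most $(\nu-p-1)^{-p/2}$ for any positive integer $p\le\nu-2$. Also, $\mathbb P(\chi_\nu\le t\sqrt\nu)\le(et^2)^{\nu/2}$ for $t\le1$.

**(F3)** An $\ell$-Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean, with variance proxy $\ell^2$. For $d\ge n$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001).

**(F4)** Let $G$ be an $n\times k$ standard Gaussian matrix with $k/n\to\kappa\in(0,1]$. For every $\varepsilon>0$, the empirical distribution function of the singular values of $G/\sqrt n$ is uniformly within $\varepsilon$ of its Marchenko–Pastur limit, except with probability $e^{-cn^2}$ (Guionnet and Zeitouni, 2000). For $\kappa<1$, the mean of $x^{-2}$ under the limit is $1/(1-\kappa)$. For $\kappa=1$, the limit has density $\sqrt{4-x^2}/\pi$ on $[0,2]$.

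In particular, for $k=n$ and fixed $\varepsilon\in(0,1]$, except with probability $e^{-cn^2}$,
$$\varepsilon n/2\ \le\ \#\{j:s_j(G)\le\varepsilon\sqrt n\}\ <\ \varepsilon n.\tag{3}$$

### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We have $W=aI+bZM^\dagger$. Given $M$, the restriction of $Z$ to the row space of $M$ is an $n\times n$ standard Gaussian matrix. Since $\gamma|a|+2\gamma b/(\sqrt\psi-1)<1$, (F3) gives $\gamma\|W\|<1$ with probability at least $1-e^{-cn}$. Linear FVI is then a contraction in $y$.

The nonzero eigenvalues of $M^\top(M-\gamma N)$ are those of $(I-\gamma W)MM^\top$. If $\lambda$ is one of them, some $y\ne0$ satisfies $y^*(I-\gamma W)y=\lambda\,y^*(MM^\top)^{-1}y$. Hence $\operatorname{Re}\lambda>0$, and the linear TD flow converges.

Finally, $\mathbb E[M^\top\delta]=n(\theta_r-(1-\gamma a)\theta)$. The flows in parts 2 and 3 are therefore gradient flows of coercive polynomials. Bounded trajectories of analytic gradient flows converge (Łojasiewicz, 1984). ∎

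*Proof of Proposition 2.* Let $S$ be the support of $\theta$, and suppose $|S|>n$. Take a nonzero $v\in\ker M_S$. For $j\in S$, multiply every $w_{l,j}$ by $(1+tv_j/\theta_j)^{1/L}$. This preserves the constraint. The cost on $S$ becomes $\sum_jc_j(1+tv_j/\theta_j)^{2/L}$, where $c_j=\sum_lw_{l,j}^2$.

For $L>2$ this is strictly concave in $t$, which contradicts local minimality. For $L=2$, rescaling the two layers against each other shows that $c_j=2|\theta_j|$. Stationarity in $t$, for every $v$, then places $\operatorname{sgn}\theta_S$ in the row space of $M_S$. For each fixed sign vector with more than $n$ entries, this has probability zero. ∎

### A.3 Proof of Theorem 1

**Lemma 1.** *Let $W_0$ and $C$ be fixed real $n\times n$ matrices, and let $Z$ be standard Gaussian. If $C$ has $3k$ singular values that are at least $2/\sqrt k$, then*
$$\mathbb P\big(\rho(W_0+ZC)\le1\big)\le n^{2k}\,2^{-k(k-1)/2}.$$

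*Proof.* Put $\nu=2/\sqrt k$. Conjugate by the right singular vectors of $C$, and split each Gaussian entry into two independent parts. The matrix then has the law of $T=W_1+\nu G$. Here $G$ is standard Gaussian on the upper left $3k\times3k$ block, is zero elsewhere, and is independent of $W_1$. Condition on $W_1$.

Let $g^\top$ be the first row of $G$, and let $G'$ be $G$ with this row set to zero. Write
$$T=A+\nu e_1g^\top,\qquad A=W_1+\nu G'.$$
Let $x_j$ be the projection of $A^je_1$ onto the first $3k$ coordinates. Put $h_j=\operatorname{dist}(x_j,\operatorname{span}(x_0,\dots,x_{j-1}))$, so that $h_0=1$.

The determinant identity $\det(I-zT)=\det(I-zA)\big(1-\nu\sum_{j\ge0}z^{j+1}g^\top x_j\big)$ holds for small $z$. Taking logarithms and comparing coefficients gives
$$\operatorname{tr}T^{j+1}=(j+1)\nu\,g^\top x_j+\big(\text{a function of }A,\ g^\top x_0,\dots,g^\top x_{j-1}\big).$$
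Given the arguments of that function, $g^\top x_j$ is Gaussian with standard deviation $h_j$. If $\rho(T)\le1$, every trace has modulus at most $n$. Therefore
$$\mathbb P(\rho(T)\le1\mid A)\le\prod_{j=0}^{k-1}\frac n{\nu h_j}\le n^{2k}\prod_{l=1}^{k-1}\Big(\frac{h_l}{h_{l-1}}\Big)^{-(k-l)}.\tag{4}$$

Let $q_0,q_1,\dots$ be the Gram–Schmidt vectors of $x_0,x_1,\dots$, and reveal $G'q_0,G'q_1,\dots$ in order. Before $G'q_{l-1}$ is revealed, the vectors $A^{l-1}e_1$ and $q_{l-1}$ are known, and
$$x_l=(\text{a known vector})+\nu h_{l-1}G'q_{l-1}.$$
The vector $G'q_{l-1}$ is conditionally standard Gaussian on coordinates $2,\dots,3k$. Since $x_0=e_1$, (F1) shows that $h_l/h_{l-1}$ conditionally dominates $\nu\chi_{3k-l}$.

By (F2), the $l$-th factor in the last product of (4) has conditional expectation at most $(\nu\sqrt k)^{-(k-l)}=2^{-(k-l)}$. Multiplying these bounds proves the lemma. ∎

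*Proof of Theorem 1.* Put $T_S=(1-\alpha)I+\alpha\gamma W_S$. For each fixed $S$ we can write
$$M_S=G\Sigma_{SS}^{1/2},\qquad N_S=\bar N+bZ\Sigma_{SS}^{1/2},$$
where $G$ and $Z$ are standard Gaussian and $Z$ is independent of $(G,\bar N)$. Given $(G,\bar N)$, the matrix $T_S$ has the form in Lemma 1 with $C=\alpha\gamma b\,G^{-1}$.

Take $\varepsilon=\min\{1,(\alpha\gamma b/6)^2\}$ and $k=\lfloor\varepsilon n/6\rfloor$. On the event (3), $C$ has $3k$ singular values that are at least $\alpha\gamma b/(\varepsilon\sqrt n)\ge2/\sqrt k$. Hence $\mathbb P(\rho(T_S)\le1)\le e^{-2cn^2}$ for some $c>0$. There are at most $d^n\le e^{cn^2}$ sets $S$, which proves part 1.

For part 2, note that every $M_S$ is almost surely invertible. A sparse trajectory thus satisfies $y_{t+1}=T_{S_t}y_t+\alpha R$ for some sequence of $n$-element sets $S_t$. Consequently $y_t=Q_tR$, where $Q_0=I$ and $Q_{t+1}=T_{S_t}Q_t+\alpha I$.

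Given $M$, the matrix $N$ has a density. The following properties therefore hold almost surely.

- Every $I-\gamma W_S$ is invertible, since its determinant is a polynomial in $N$ that equals one at $N=0$.
- The matrices $W_S$ are distinct, since they depend on different columns of $N$.
- For every finite sequence $S_0,\dots,S_t$, the matrix $Q_{t+1}-Q_t$ is invertible. Indeed, the top-degree part of its determinant is the nonzero polynomial $\det((\alpha\gamma)^{t+1}W_{S_t}\cdots W_{S_0})$.

Condition on $(M,N)$ satisfying these properties and part 1. Each $E_S=\{x:T_S^jx\to0\}$ is a proper subspace, and $R$ still has a density. So, almost surely, the points $(I-\gamma W_S)^{-1}R$ are distinct. Almost surely also, $(Q_{t+1}-Q_t)R\notin E_S$ for every $S$ and each of the countably many finite sequences.

Suppose $\theta_t$ converges. Then $y_t$ converges, and its limit equals $(I-\gamma W_S)^{-1}R$ for every $S$ that is used infinitely often. Thus $S_t$ is eventually a single set $S$. For large $t$,
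$$T_S^j(y_{t+1}-y_t)=y_{t+j+1}-y_{t+j}\to0\quad\text{as }j\to\infty.$$
This places $(Q_{t+1}-Q_t)R$ in $E_S$, a contradiction. ∎

### A.4 Proof of Theorem 2

*Proof.* Condition on the independent randomness of the selection rule. Apply Gram–Schmidt to $\theta_r,\theta_1,\theta_2,\dots$ to obtain orthonormal vectors $q_0,q_1,\dots$, choosing any new direction if a residual vanishes. Put
$$V_t=\operatorname{span}(q_0,\dots,q_t),\qquad h_t=\operatorname{dist}(\theta_t,V_{t-1}),\qquad g_t=Zq_t .$$
The vector $q_t$ is determined by $M,\xi,g_0,\dots,g_{t-1}$. Hence $M,\xi,g_0,g_1,\dots$ are independent and standard Gaussian.

Set $\varepsilon=(\gamma b/4)^2$. We choose small constants $\nu$, $\zeta$ and $c$ below, in that order, and consider $t\le cn$. By (3), (F3) and a union bound, we may assume that $\|M\|\le K\sqrt n$ and that every $M_S$ has at least $\varepsilon n/2$ singular values at most $\varepsilon\sqrt n$.

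*A fixed support amplifies fresh noise.* For $t\ge1$, the vector $y_t$ equals a known vector plus $\gamma bh_tg_t$, where "known" means determined before $g_t$ is revealed. The space $V_t$ is also known. Fix $S$, and view $M_S^{-1}$ as a map into $\mathbb R^d$. If $t+1\le\varepsilon n/4$, its projection onto $V_t^\perp$ has at least $\varepsilon n/4$ singular values that are at least $1/(\varepsilon\sqrt n)$. By (F1) and (F2),
$$\operatorname{dist}(M_S^{-1}y_t,V_t)\ge\frac{\gamma bh_t}{4\sqrt\varepsilon}=h_t\tag{5}$$
except with conditional probability $e^{-\varepsilon n/24}$. For $t=0$, use $\sigma\xi$ as the fresh noise. The same lower bound then holds with $h_0:=\sigma$.

*Few supports are close to the past.* For $v\in V_t$, let $J(v)=\{j:|v_j|>\zeta/\sqrt n\}$. This set is determined by the signs of $2d$ affine functions on $V_t$. By Sauer's lemma there are at most $\sum_{i\le t+1}\binom{2d}i$ such sets.

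Let $\mathcal S_t$ consist of the $n$-element sets that differ from some $J(v)$ in at most $2\nu n$ elements. If $\nu$ and $c$ are small, then $|\mathcal S_t|\le e^{\varepsilon n/48}$, whatever the value of $\zeta$. This family is known before the fresh noise is revealed. With probability at least $1-ne^{-\varepsilon n/48}$, (5) therefore holds for all $t\le cn$ and all $S\in\mathcal S_t$.

*Iterates have few small entries.* The recursion $y_t=R+\gamma ay_{t-1}+\gamma bZ\theta_t$ gives
$$y_t\in\sigma\sum_{i=0}^t(\gamma a)^i\,\xi+\operatorname{span}(M\theta_r,g_0,\dots,g_t).$$
The coefficient of $\xi$ is at least $\sigma(1-\gamma)$. Assume $cn+2\le\nu n/2$. For $|I|\le(1-\nu)n$, the span of $M\theta_r$, $g_0,\dots,g_{\lfloor cn\rfloor}$ and the columns of $M_I$ is independent of $\xi$. Its codimension is at least $\nu n/2$.

Choose $\zeta$ small, apply (F2), and take a union bound over the at most $2^d$ sets $I$. Except with probability $e^{-n}$,
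$$\operatorname{dist}(y_t,\operatorname{range}M_I)>2\zeta K\sqrt n\quad\text{for all such }t\text{ and }I.$$
It follows that $\theta_{t+1}$ has more than $(1-\nu)n$ entries of modulus above $2\zeta/\sqrt n$. Otherwise, deleting its remaining entries would change $M\theta_{t+1}=y_t$ by at most $2\zeta K\sqrt n$.

*Induction.* Suppose $h_{t+1}\le\zeta\sqrt\nu$, and let $v$ be the projection of $\theta_{t+1}$ onto $V_t$. At most $\nu n$ entries of $\theta_{t+1}-v$ have modulus at least $\zeta/\sqrt n$. An $n$-element set $S$ containing the support of $\theta_{t+1}$ then differs from $J(v)$ in at most $2\nu n$ elements. So $S\in\mathcal S_t$, and (5) gives $h_{t+1}\ge h_t$.

In all cases, $h_{t+1}\ge\min\{\zeta\sqrt\nu,h_t\}$. Hence $h_t\ge\min\{\zeta\sqrt\nu,\sigma\}$ for all $t\le cn$, and decreasing $c$ completes the proof. ∎

### A.5 Instability of the TD Jacobian

In this subsection, $M$ and $Z$ denote normalized square matrices.

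**Lemma 2.** *Fix $\tau,\omega,K>0$ and $\varepsilon,\zeta\in(0,1)$. Let $k\le n$ and $m=\lceil\varepsilon n\rceil$. Let $M$ be a real invertible $k\times k$ matrix whose singular values $\mu_1\le\dots\le\mu_k$ satisfy*
$$\mu_k\le K,\qquad \mu_m\ge\varepsilon,\qquad \frac{\omega^2}{\tau^2n}\sum_{j>2m}\mu_j^{-2}\ge1+\varepsilon.\tag{6}$$
*Let $u\in\mathbb R^k$ be a unit vector with no zero entry and at most $m$ entries of modulus below $\zeta/\sqrt n$. Put $D=\sqrt n\operatorname{diag}(|u_j|)$. Let $Z$ be a $k\times k$ matrix with independent $\mathcal N(0,1/n)$ entries, conditioned on $Zu=z$, where $|z|\le K$.*

*For every $C_0$ there is $n_0$, depending only on $C_0$ and the fixed constants, such that for $n\ge n_0$,*
$$\mathbb P\big(\|Z\|\le K\text{ and }DM^\top(\tau M+\omega Z)\text{ has no eigenvalue with negative real part}\big)\le e^{-C_0n}.$$

*Proof.* Put $F=DM^\top$, $\Theta=MF\succ0$ and $B=\tau M+\omega Z$. For $\operatorname{Re}\lambda>0$, define
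$$H=\omega F(\lambda+\tau\Theta)^{-1},\qquad X=I+ZH=(\lambda+BF)(\lambda+\tau\Theta)^{-1},\qquad U(\lambda)=\tfrac1n\log|\det X| .$$
We have $\|F\|_F\le K\sqrt n$, and so $\|H\|_F^2/n\le(\omega K/|\lambda|)^2$. Also, (6) forces $k>2m$. Write $\mathbb E_0$ for expectation without the conditioning on $Zu$.

**Step 1: Two tools.** Let $Y$ be a square matrix with independent, identically distributed, centered rows of covariance $C$. Its distinct principal minors are orthogonal in $L^2$, and $\mathbb E|\det Y_{JJ}|^2=|J|!\det C_{JJ}$. Therefore
$$\mathbb E|\det(I+Y)|^2=\int_0^\infty e^{-t}\det(I+tC)\,dt.\tag{7}$$

For fixed $\varrho>0$, put $\Lambda_\varrho=\frac12\log\det(X^*X+\varrho^2I)$, so that $\Lambda_\varrho\ge nU(\lambda)$. As a function of $Z$, it is Lipschitz in Frobenius norm with constant $\|H\|_F/(2\varrho)=O(\sqrt n)$. The entries of $Z$ have variance $1/n$. By (F3), $\Lambda_\varrho$ is thus sub-Gaussian with variance proxy $O(1)$, with or without the conditioning.

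The conditional mean is $O(\sqrt n)$-Lipschitz in $z$, so it differs from $\mathbb E_0\Lambda_\varrho$ by $O(\sqrt n)$. It follows that, for fixed $\lambda$, $\varrho$ and $t>0$,
$$\mathbb P\Big(\big|\Lambda_\varrho-\tfrac12\log\mathbb E_0e^{2\Lambda_\varrho}\big|>tn\Big)\le e^{-cn^2}.\tag{8}$$

**Step 2: An upper bound far from the origin.** Let $G$ be an independent standard Gaussian matrix, and let $e_j(\cdot)$ denote the $j$-th elementary symmetric function of the eigenvalues. Expansion in minors gives
$$\mathbb E_G\big|\det(X+\sqrt{\varrho/n}\,G)\big|^2=\sum_jj!\,(\varrho/n)^je_{k-j}(X^*X),\qquad e^{2\Lambda_\varrho}=\sum_j\varrho^{2j}e_{k-j}(X^*X).$$
The ratio of the second coefficient to the first is $(\varrho n)^j/j!\le e^{\varrho n}$.

Suppose $\operatorname{Re}\lambda>\lambda_\infty:=2\omega K$ and $\varrho\le1/4$. Without the conditioning, the rows of $ZH+\sqrt{\varrho/n}\,G$ have covariance of trace at most $1/2$. By (7), $\mathbb E_0e^{2\Lambda_\varrho}\le2e^{\varrho n}$. Now (8) gives
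$$\mathbb P(U(\lambda)>\varrho)\le e^{-cn^2}\qquad(\operatorname{Re}\lambda>\lambda_\infty).\tag{9}$$

**Step 3: A regularized lower bound near the origin.** Consider the vectors $y$ in the span of the left singular vectors of $M$ with index at least $m$, such that $M^\top y$ vanishes on the small entries of $u$. They form a space of dimension at least $k-2m$, on which $y^\top\Theta y\ge\zeta\varepsilon^2|y|^2$. So at most $2m$ eigenvalues of $\Theta$ are below $\zeta\varepsilon^2$.

For real $\lambda>0$ we have $M^{-1}=(\tau/\omega)H\,(I+\lambda(\tau\Theta)^{-1})$. The product inequality for singular values gives
$$s_j(H)\ge\ell_j:=\frac{\omega}{\tau\mu_{j+2m}}\Big(1+\frac{\lambda}{\tau\zeta\varepsilon^2}\Big)^{-1},\qquad j\le k-2m .$$
By (6), there is $\lambda_0>0$ such that, for $\lambda\le\lambda_0$, we have $\sum_j\ell_j^2\ge(1+\varepsilon/2)n$ and $\ell_j\le\omega/(\tau\varepsilon)$.

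Restrict the integral (7) to $t\ge xn$, for a small constant $x>0$, and use $\log(1+y)\ge y-y^2/2$. This gives
$$\mathbb E_0e^{2\Lambda_\varrho}\ge\mathbb E_0|\det X|^2\ge e^{-xn}\prod_j(1+x\ell_j^2)\ge e^{8c_0n},$$
where $c_0>0$ does not depend on $\varrho$. For every fixed $\varrho>0$ and $\lambda\in(0,\lambda_0]$, (8) yields
$$\mathbb P(\Lambda_\varrho<3.75\,c_0n)\le e^{-cn^2}.\tag{10}$$

**Step 4: Removing the regularization.** For real $\lambda>0$, put
$$Y=H^{-1}+Z=(\lambda F^{-1}+B)/\omega .$$
Then $X^{-1}=I-ZY^{-1}$. If $\|Z\|\le K$, we have $s_j(X^{-1})\le1+Ks_j(Y^{-1})$. With $\varrho_1=\sqrt2K\varrho$, this implies
$$\Lambda_\varrho-nU(\lambda)\le\varrho^2n+\tfrac12\sum_{j=1}^k\log\big(1+\varrho_1^2/s_j(Y)^2\big).\tag{11}$$
Fix $\varrho$ with $\varrho^2+\varrho_1\le c_0$, and fix an integer $p$ with $pc_0\ge C_0+2$.

Apply $Y$ to $k-2p$ fixed orthonormal vectors in $u^\perp$, and call the resulting matrix $Y'$. Its columns are independent shifted $\mathcal N(0,I/n)$ vectors, and $s_j(Y)\ge s_j(Y')$. Expansion in principal minors gives
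$$\prod_{j\le k-2p}\big(1+\varrho_1^2/s_j(Y')^2\big)=\sum_J\varrho_1^{2|J|}\,\mathrm{Vol}_J^{-2}.$$
Here $\mathrm{Vol}_J$ is the volume spanned by the columns in $J$, after projecting out all the other columns.

For $|J|=j$, this volume is a product of successive distances. By (F1), they conditionally dominate $\chi_{2p+i}/\sqrt n$ for $i=j,\dots,1$. By (F2), the $L^p$ norm of $\mathrm{Vol}_J^{-2}$ is at most $n^j/j!$. The whole sum therefore has $L^p$ norm at most $\sum_j(\varrho_1n)^{2j}/j!^2\le e^{2\varrho_1n}$. Markov's inequality shows that, except with probability $e^{-pc_0n}$,
$$\tfrac12\sum_{j\le k-2p}\log\big(1+\varrho_1^2/s_j(Y)^2\big)\le\varrho_1n+c_0n/2.\tag{12}$$

Put $\varepsilon'=c_0/(2p)$. If $s_k(Y)\ge e^{-\varepsilon'n}$, the last $2p$ terms in (11) contribute at most $c_0n+O(1)$. Together with (10) and (12), this gives $U(\lambda)\ge c_0$.

**Step 5: The smallest singular value.** Fix an integer $q$ with $q\varepsilon'\ge C_0+2$, and fix distinct points $\lambda_1,\dots,\lambda_{q+1}\in[\lambda_0/2,\lambda_0]$. Let $Y_i$ be the corresponding matrices. Write $\mathrm{poly}$ for positive quantities bounded by $Cn^C$, where $C$ may depend on $q$. We claim that
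$$\mathbb P\big(\|Z\|\le K\text{ and }s_k(Y_i)<e^{-\varepsilon'n}\text{ for all }i\big)\le e^{-q\varepsilon'n}\,\mathrm{poly}.\tag{13}$$

We use the following observation. Suppose $\|T\|\le\mathrm{poly}$, and unit vectors $x_i$ satisfy $|(\lambda_i+T)x_i|\le e^{-\varepsilon'n}\mathrm{poly}$. Then the matrix with columns $x_i$ has smallest singular value at least $1/\mathrm{poly}$. To see this, apply $\prod_{l\ne i}(\lambda_l+T)$ to $\sum_lc_lx_l$, where $i$ maximizes $|c_i|$. The result is $c_i\prod_{l\ne i}(\lambda_l-\lambda_i)\,x_i$, up to an error of at most $|c_i|e^{-\varepsilon'n}\mathrm{poly}$.

On the event in (13), choose unit vectors $x_i$ with $|Y_ix_i|<e^{-\varepsilon'n}$. Since $\omega FY_i=\lambda_i+FB$, the observation applies with $T=FB$. In particular, all but at most one of the $x_i$ are at distance at least $1/\mathrm{poly}$ from the line through $u$.

Draw $w$ independently and uniformly from the unit sphere of $u^\perp$. With probability at least $1/2$, there are $q$ indices with $|w^\top x_i|\ge1/\mathrm{poly}$. Let $v_i$ be a unit vector orthogonal to $Y_i(w^\perp)$, chosen as a function of $w$ and the restriction of $Z$ to $w^\perp$. For those $q$ indices,
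$$|v_i^\top Y_i|=|v_i^\top Y_iw|=\frac{|v_i^\top Y_ix_i|}{|w^\top x_i|}\le e^{-\varepsilon'n}\,\mathrm{poly}.$$
Since $\omega Y_iF=\lambda_i+BF$, the observation also applies to these $v_i$, with $T=(BF)^\top$. The matrix they form has smallest singular value at least $1/\mathrm{poly}$.

Now fix a set of $q$ indices. Condition on $w$ and on the restriction of $Z$ to $w^\perp$, which includes $Zu$. The $v_i$ are then fixed, and $Zw\sim\mathcal N(0,I/n)$. If the $v_i$ satisfy the singular value bound, the vector $(v_i^\top Y_iw)_i\in\mathbb R^q$ has density at most $\mathrm{poly}$. It lies in the required cube with probability at most $e^{-q\varepsilon'n}\mathrm{poly}$. Summing over the $q+1$ index sets proves (13).

Combining Steps 3 to 5, we obtain
$$\mathbb P\Big(\|Z\|\le K\text{ and }\max_{\lambda\in[\lambda_0/2,\lambda_0]}U(\lambda)<c_0\Big)\le e^{-(C_0+1)n}.\tag{14}$$

**Step 6: Harmonicity.** Suppose the lemma fails along a sequence $n\to\infty$. The variable $\operatorname{tr}(ZF)$ is Gaussian with mean $O(\sqrt n)$ and variance $O(1)$. It therefore exceeds any fixed multiple of $n$ in modulus with probability at most $e^{-cn^2}$.

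By (9), (14) and a diagonal argument, we can select one realization for each $n$ in the sequence so that:

- $\|Z\|\le K$, and all eigenvalues of $BF$, which are those of $FB$, have nonnegative real part;
- $\operatorname{tr}(ZF)=o(n)$;
- $\limsup_nU_n(\lambda)\le0$ on a countable dense subset of $\{\operatorname{Re}\lambda>\lambda_\infty\}$;
- $\max_{[\lambda_0/2,\lambda_0]}U_n\ge c_0$.

Let $a_i$ and $b_i$ be the eigenvalues of $BF$ and $\tau\Theta$. Then
$$U_n(\lambda)=\frac1n\sum_i\big(\log|\lambda+a_i|-\log|\lambda+b_i|\big),\qquad \sum_i(|a_i|^2+|b_i|^2)\le\|BF\|_F^2+\|\tau\Theta\|_F^2=O(n).$$
These functions are harmonic and locally uniformly bounded on $\{\operatorname{Re}\lambda>0\}$. A subsequence converges locally uniformly to a harmonic function $U_\infty$, which is nonpositive on $\{\operatorname{Re}\lambda>\lambda_\infty\}$.

For $\operatorname{Re}x\ge0$ we have $|\log(1+x)-x|\le|x|^2/2$. Also, $\sum_i(a_i-b_i)=\omega\operatorname{tr}(ZF)=o(n)$. Hence $|U_\infty(\lambda)|\le C/\lambda^2$ for real $\lambda>0$. On the other hand, Harnack's inequality in the half-plane gives
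$$-U_\infty(\lambda_\infty+t)\ge-U_\infty(\lambda_\infty+1)/t\qquad(t\ge1).$$
Letting $t\to\infty$ shows that $U_\infty(\lambda_\infty+1)=0$. By the maximum principle and real analyticity, $U_\infty$ vanishes on the whole right half-plane. This contradicts $\max_{[\lambda_0/2,\lambda_0]}U_n\ge c_0$. ∎

### A.6 Proof of Theorem 3

*Proof.* We return to the unnormalized matrices. Put $\tau=1-\gamma a$, $\omega=\gamma b$ and $B=M-\gamma N=\tau M-\omega Z$. Then $\kappa_*=\tau^2/(\tau^2+\omega^2)$. We may assume $\kappa<1$.

**Equilibria.** Let $f=M^\top\delta/\sqrt n$. At an equilibrium, each coordinate has either $w_{1,j}=w_{2,j}=0$, or $|f_j|=\beta$ and $w_{2,j}=\operatorname{sgn}(f_j)w_{1,j}\ne0$. So the support $S$ of $\theta$ and its sign vector $\varsigma$ satisfy
$$M_S^\top(R-B_S\theta_S)=\beta\sqrt n\,\varsigma.\tag{15}$$
As in Proposition 2, this forces $|S|\le n$ almost surely. The matrices $M_S^\top B_S$ with $|S|\le n$ are almost surely invertible. There are thus finitely many equilibria.

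A coordinate $j\notin S$ contributes the Jacobian eigenvalues $-\beta\pm f_j$. On $S$, linearize the identity $\dot\theta_j=(w_{1,j}^2+w_{2,j}^2)f_j-2\beta\theta_j$. At equilibrium, $d(w_{1,j}^2+w_{2,j}^2)=2\varsigma_j\,d\theta_j$, so the terms involving $\beta$ cancel and
$$d\dot\theta_S=-\frac2{\sqrt n}\operatorname{diag}(|\theta_j|)_{j\in S}\,M_S^\top B_S\,d\theta_S .$$
The map $dw\mapsto d\theta_S$ is onto, so the eigenvalues of this matrix are also Jacobian eigenvalues. Linear stability therefore implies two conditions:

- **(a)** $\max_j|f_j|\le\beta$;
- **(b)** $\operatorname{diag}(|\theta_j|)_{j\in S}M_S^\top B_S$ has no eigenvalue with negative real part.

**A good event.** By (F3), there is $K=K(\psi,\sigma)$ such that, with probability at least $1-e^{-cn}$,
$$\|M\|,\ \|Z\|,\ |R|\le K\sqrt n,\qquad s_n(M)\ge\sqrt n/K .$$
On this event, (a) gives
$$|\delta|\le K\beta\sqrt d.\tag{16}$$

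We may also assume that, for a small fixed $\varepsilon$, the singular values of $M_S/\sqrt n$ satisfy (6) whenever $\kappa n\le|S|\le n$. To verify this, recall that adding columns can only decrease the $j$-th smallest singular value. The second condition in (6) follows from (3), applied to an $n$-element superset of $S$. The third follows from (F4), applied to a subset of size $\lceil\kappa n\rceil$, because $\kappa/(1-\kappa)>\tau^2/\omega^2$. The failure probabilities are $e^{-cn^2}$, and there are at most $2^d$ sets.

**Part 1.** Fix $S$ and $\varsigma$ with $k=|S|\in[\kappa n,n]$. Let $Q$ have orthonormal columns spanning the range of $M_S$, chosen as a function of $M$. Put
$$\tilde M=Q^\top M_S,\qquad \tilde Z=Q^\top Z_S,\qquad \tilde B=\tau\tilde M-\omega\tilde Z .$$
Then $M_S^\top B_S=\tilde M^\top\tilde B$, and $\tilde Z$ is standard Gaussian given $M$.

Equation (15) says that $\tilde B\theta_S$ equals $\sigma Q^\top\xi$ plus a function of $M$. Given $(M,Z)$, its solution $\theta_S$ therefore has density at most $(2\pi\sigma^2)^{-k/2}|\det\tilde B|$. At a stable equilibrium on the good event, (16) also gives $|\tilde B\theta_S|\le|R|+|\delta|\le C\sqrt n$.

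Condition (b) depends on $\theta_S$ only through its direction $u$. Let $\mathcal E$ be the event that $\tilde M/\sqrt n$ satisfies (6), that $\|\tilde Z\|\le K\sqrt n$, and that (b) holds in direction $u$. Integrate the density in polar coordinates, with $u$ now independent and uniform on the unit sphere of $\mathbb R^k$. The probability that the good event holds and $(S,\varsigma)$ gives a stable equilibrium is at most
$$C^n\,\mathbb E\Big[\frac{|\det\tilde B|}{|\tilde Bu|^k}\mathbf 1_{\mathcal E}\Big]\le C^n\,\mathbb E\Big[\Big(\frac{\sqrt n}{|\tilde Bu|}\Big)^{k-1}\mathbf 1_{\mathcal E}\Big].\tag{17}$$
The first bound uses that a ball of radius $C\sqrt n$ in $\mathbb R^k$ has volume at most $C^n$, after enlarging $C$. The second uses $|\det\tilde B|\le|\tilde Bu|\,\|\tilde B\|^{k-1}$.

Given $(M,u)$, the vector $\tilde Bu$ is a shifted $\mathcal N(0,\omega^2I_k)$ vector. By (F1) and (F2),
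$$\mathbb E\big[(\sqrt n/|\tilde Bu|)^{k-1}\,\big|\,M,u\big]\le C^n .$$

Call $u$ *bad* if more than $m=\lceil\varepsilon n\rceil$ of its entries have modulus below $\zeta/\sqrt n$. Any $m$ coordinates of $u$ have joint density at most $(k/2\pi)^{m/2}$. So $u$ is bad with probability at most $2^n\zeta^m$.

If $u$ is not bad, condition on $(M,u,\tilde Zu)$, which determines $\tilde Bu$. Lemma 2, applied to $\tilde M/\sqrt n$ and $-\tilde Z/\sqrt n$, bounds the conditional probability of $\mathcal E$ by $e^{-C_0n}$. Thus (17) is at most
$$C^n\big(2^n\zeta^{\varepsilon n}+e^{-C_0n}\big),$$
where $C$ depends on neither $\zeta$ nor $C_0$. There are at most $3^d$ pairs $(S,\varsigma)$. Taking $\zeta$ small and $C_0$ large makes the sum over these pairs at most $e^{-n}$. This proves part 1.

**Part 2.** Fix $\kappa=(1+\kappa_*)/2$. For $|S|<\kappa n$, the distance from $R$ to the range of $B_S$ dominates $\sigma\chi_{n-|S|}$, by (F1). By (F2) and a union bound, all these distances exceed $c_1\sqrt n$, except with probability $e^{-n}$. The constant $c_1>0$ does not depend on $\beta$.

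By part 1, every stable equilibrium then has $|\delta|\ge c_1\sqrt n$. This contradicts (16) when $\beta<\beta_0:=c_1/(K\sqrt{2\psi})$. Hence no equilibrium is linearly stable.

The remaining assertion follows by the argument of Lee et al. (2016). Exclude the finitely many step sizes for which the derivative of the update map is singular at some equilibrium. At each equilibrium, that derivative has an eigenvalue $1+\eta\lambda$ with $\operatorname{Re}\lambda>0$, whose modulus exceeds one. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), the points whose orbits stay in a small neighborhood of the equilibrium lie in a $C^1$ submanifold of positive codimension.

The update map is polynomial, and its Jacobian determinant is nonzero at the equilibrium $w=0$. Preimages of null sets are therefore null. Every convergent orbit converges to an equilibrium, and so eventually enters one of these finitely many submanifolds. The initializations of convergent orbits thus lie in a countable union of null sets. ∎
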